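\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\err}{\operatorname{err}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Accelerated Primal-Dual Approaches without Mirror Maps for Saddle Point and Constrained Convex Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accelerated primal-dual mirror dynamics of Zhao, Liao, He and Li converge at a rate that involves neither the smoothness of the objective nor the strong convexity of the mirror function. We show that in finite dimension this acceleration is available to algorithms that have no mirror map at all. They reach the feasible sets through best responses or linear minimization, and they store a constant number of vectors. For the nonsmooth case we propose loss-driven fictitious play (LDFP), in which a player revises its belief only after losing a round. In every continuous convex-concave game of total dimension $N$ with payoffs in $[0,1]$, started at a uniformly random point, the $k$-th iterate has density at most $\binom{N+k}{N}(1-\gap)^k$. Its expected duality gap is therefore at most $N\log(e+ek/N)/k$. Earlier best-response methods with linear storage have rate $k^{-1/2}$, even in bilinear games. For the smooth case we propose an overshooting conditional gradient approach (OCG). It has rate $\widetilde O(n/k^2)$ on every convex body in $\R^n$, where the Frank--Wolfe method has rate $1/k$. Both results extend to affine constraints and to distributed problems.
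\end{abstract}

\noindent\textbf{Keywords:} accelerated mirror dynamics, fictitious play, conditional gradient, smooth and nonsmooth optimization, constrained optimization, distributed approaches

\section{Introduction}

\subsection{Problem statement}
Our subject is the constrained convex program
\begin{equation}\label{P1}
\min_x\ f(x),\quad \text{s.t. } Ax=b,\ x\in\X,
\end{equation}
where $\X\subset\R^n$ is compact and convex, $A\in\R^{m\times n}$, and $f$ is convex and possibly nonsmooth. We treat it through the convex-concave saddle point problem
\begin{equation}\label{SP}
\min_{x\in\X}\ \max_{y\in\Y}\ \Phi(x,y).
\end{equation}
No projection or mirror map is available. In \eqref{P1} we can minimize linear functions over $\X$ and evaluate $f$ and its subgradients. In \eqref{SP} we can compute best responses and payoffs. We look for methods that store a constant number of vectors and spend linear time per oracle call. Oracles and real arithmetic are exact throughout.

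\subsection{Historical presentation}
Su et al.\ (2016) described Nesterov's method by a differential equation, and Krichene et al.\ (2015) added a mirror function $\psi$. Zhao et al.\ (2022) extended this to problem \eqref{P1}. Apart from an averaging of the multiplier, their accelerated primal-dual mirror dynamics (APDMD) are
\begin{equation}\label{APDMD}
\begin{cases}
\dot x=\frac{\alpha}{t}\big(\nabla\psi^*(u)-x\big),\\
\dot u=-\frac t\alpha\big(\nabla f(x)+\beta A^T(Ax-b)+A^T\lambda\big),\\
\dot\lambda=\frac t\alpha\big(A\nabla\psi^*(u)-b\big).
\end{cases}
\end{equation}
They prove that the Lagrangian gap is $O(1/t^2)$, and they keep this rate for nonsmooth $f$ by smoothing. They also read \eqref{APDMD} as a game and as a Hamiltonian system. Their estimate uses no Lipschitz constant of $\nabla f$ and no modulus of convexity of $\psi$. But time is not a measure of work, and the usual discretizations need both constants. We ask whether an algorithm can be accelerated without them.

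The extreme case is $\psi=0$, in which $\nabla\psi^*$ is linear optimization over $\X$. The flow then becomes continuous-time fictitious play (Section~\ref{sec:interp}), whose rate was found by Harris (1998) and by Hofbauer and Sorin (2006). Its discrete versions are much slower.

Fictitious play (Brown, 1951) converges in matrix games (Robinson, 1951), with the bound $O(k^{-1/(p+q-2)})$ for a $p\times q$ matrix (Shapiro, 1958). The conjectured rate $k^{-1/2}$ holds for diagonal matrices with a fixed tie-breaking order (Abernethy et al., 2021). It fails in general (Daskalakis and Pan, 2014; Wang, 2025). Perturbed best responses give $O(k^{-1/2})$ in bilinear games (Kalai and Vempala, 2005). Their optimistic version saves iterations but has the same rate in oracle calls (Suggala and Netrapalli, 2020). The rate $O(1/k)$ of mirror-prox needs a mirror map and a smooth payoff (Nemirovski, 2004).

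For smooth minimization, the method of Frank and Wolfe (1956) has rate $O(1/k)$, or $O(k^{-\nu})$ if the gradient is $\nu$-H\"older (Nesterov, 2018). The exponent $1$ cannot be improved for that method even in fixed dimension (Canon and Cullum, 1968). It is optimal for a broad class of linear-oracle methods as long as $k$ is at most of order $n$ (Jaggi, 2013; Lan, 2013). Faster rates are known under further assumptions on the set or the objective (Garber and Hazan, 2015; Lacoste-Julien and Jaggi, 2015; Pokutta, 2026). With a nonsmooth objective or an affine constraint the rate is $O(k^{-1/2})$ (Thekumparampil et al., 2020; Yurtsever et al., 2018).

In finite dimension, cutting-plane techniques make the number of calls logarithmic in the accuracy (Nemirovski et al., 2010; Jiang et al., 2020; for linear oracles see also arXiv:2612.41315). Such methods maintain a polytope or an ellipsoid, and so store order $n^2$ numbers. The recursive variant with linear storage makes exponentially many calls in $n$ (Blanchard et al., 2023). Woodworth and Srebro (2019) ask what can be done with small storage under a subgradient oracle.

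We obtain the following results.
\begin{itemize}
\item For problem \eqref{SP}, LDFP has expected gap $O(N\log k/k)$, where $N$ is the total dimension (Theorem~\ref{thm:main}). It computes one new best response per round, is affine invariant, and has no parameter to tune. It needs no smoothness, strict convexity or uniqueness of equilibrium. To our knowledge it is the first fictitious play method with a rate of nearly $1/k$ in all matrix games.
\item For smooth minimization over an arbitrary convex body, OCG has rate $\widetilde O(n/k^2)$ (Theorem~\ref{thm:smooth}). More generally it multiplies the Frank--Wolfe rate $k^{-\nu}$ by $\widetilde O(n/k)$, without knowing $\nu$. Up to logarithms, acceleration thus begins where the classical lower bound stops applying.
\item For problem \eqref{P1}, the objective error and the infeasibility are $O(n\log k/k)$ in the nonsmooth case and $\widetilde O(\sqrt n/k)$ in the smooth case. For distributed problems with $m$ coupling constraints, dual decomposition attains $\widetilde O(m/k)$, whatever the local dimensions.
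\end{itemize}

Section~2 reduces \eqref{P1} to \eqref{SP}. Sections~3 and~4 treat the nonsmooth and smooth cases, each followed by its distributed application. Section~5 states the limits of the results.

\section{Preliminaries}

\subsection{Saddle points and best responses}
A convex body is a compact convex set with nonempty interior. A set of lower dimension, such as the simplex, is viewed inside its affine hull. For problem \eqref{SP} put
\[
P(x)=\max_{y\in\Y}\Phi(x,y),\qquad D(y)=\min_{x\in\X}\Phi(x,y),\qquad \gap(x,y)=P(x)-D(y)\ge0 .
\]

\begin{assumption}\label{A1}
\begin{enumerate}
\item $\X\subset\R^{n_1}$ and $\Y\subset\R^{n_2}$ are convex bodies, and $N=n_1+n_2$.
\item $\Phi:\X\times\Y\to[0,1]$ is continuous, convex in $x$ and concave in $y$.
\item The oracles are Borel maps $z(y)\in\argmin_\X\Phi(\cdot,y)$ and $v(x)\in\argmax_\Y\Phi(x,\cdot)$.
\item The starting point $(x_0,y_0)$ is random, with density at most $\kappa$ relative to the uniform probability measure $\mu$ on $\X\times\Y$.
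\end{enumerate}
\end{assumption}

Only $\log\kappa$ enters the bounds. We call $\Phi$ bi-affine if it is affine in each variable.

\subsection{Penalty functions}
Let $f^*$ be the optimal value of \eqref{P1}. Whenever the affine constraint is present, we assume that the problem is feasible and has a multiplier $\lambda^*$ with a known bound $\|\lambda^*\|_*\le\Lambda$, where $\Lambda>0$. Thus $f(x)+(\lambda^*)^T(Ax-b)\ge f^*$ on $\X$. Define
\[
\err(x)=\max\{|f(x)-f^*|,\ \Lambda\|Ax-b\|\}.
\]

\begin{lemma}\label{lem:pen}
Let $x\in\X$ and $\varepsilon>0$.

(I): $\err(x)\le f(x)+2\Lambda\|Ax-b\|-f^*$.

(II): If $f(x)+\Lambda^2\|Ax-b\|^2/\varepsilon-f^*\le\varepsilon$, then $\err(x)\le2\varepsilon$.
\end{lemma}
\begin{proof}
Put $d=f(x)-f^*$ and $t=\Lambda\|Ax-b\|$, so that $d\ge-t$. Then $d+2t\ge\max\{d,-d,t\}$, which is (I). In (II) we have $t^2/\varepsilon-t\le\varepsilon$. Hence $t\le2\varepsilon$ and $-t\le d\le\varepsilon$.
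\end{proof}

\subsection{Convex minimization as a game}\label{sec:game}
Lemma~\ref{lem:pen} reduces \eqref{P1} to minimizing a convex function $F$ over $\X$.

\begin{assumption}\label{A2}
\begin{enumerate}
\item $\X\subset\R^n$ is a convex body with a linear minimization oracle. We know $x^\circ,r,R$ with $B(x^\circ,r)\subset\X\subset B(x^\circ,R)$.
\item $F$ is convex on an open set containing $\X$. An oracle returns $F(x)$ and $g(x)\in\partial F(x)$. Both oracles are Borel maps.
\item We know $V>0$ such that $g(x)^T(x-x')\le V$ for all $x,x'\in\X$.
\end{enumerate}
\end{assumption}

One may take $V$ to be a Lipschitz constant of $F$ times the diameter of $\X$, in any norm. Normalize $F(x^\circ)=0$. As in the Fenchel game of Abernethy and Wang (2017), the second player chooses an affine minorant of $F$:
\begin{equation}\label{game}
\Y=\{y \text{ affine}:\ -3V\le y\le F\text{ on }\X\}\subset\R^{n+1},\qquad
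\Phi(x,y)=\frac{y(x)+3V}{4V}.
\end{equation}
Let $z(y)$ minimize $y$ over $\X$, and let $v(x)=F(x)+g(x)^T(\,\cdot-x)$. Draw $x_0$, $c$ and $g$ independently and uniformly from $B(x^\circ,r)$, from $[-V/2,V/2]$ and from $\{\|g\|_*\le V/(2R)\}$. Set $y_0=-2V+c+g^T(\,\cdot-x^\circ)$.

\begin{lemma}\label{lem:game}
This game is bi-affine and satisfies Assumption~\ref{A1} with $N=2n+1$ and $\kappa=(2R/r)^{2n+2}$. Moreover $P=(F+3V)/(4V)$, and
\begin{equation}\label{cert}
F(x)-\min_\X F\le F(x)-\min_\X y=4V\gap(x,y).
\end{equation}
\end{lemma}
\begin{proof}
Convexity gives $F(x)-F(x')\le V$, so $|F|\le V$ on $\X$ and $0\le\Phi\le1$. Also $-2V\le v(x)\le F$ on $\X$, with equality on the right at $x$. So $v(x)\in\Y$ is a best response to $x$. This gives the formula for $P$ and \eqref{cert}.

The values of $y_0$ on $\X$ lie in $[-3V,-V]$, so $y_0\in\Y$. Every $y\in\Y$ has $y(x^\circ)\in[-3V,V]$ and slope of dual norm at most $2V/r$. Hence $\Y$ is a convex body. Relative to the uniform measures, $y_0$ has density at most $4(4R/r)^n$ and $x_0$ has density at most $(R/r)^n$. The product is at most $\kappa$.
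\end{proof}

\subsection{Notation}
On each of $\R^n$ and $\R^m$, $\|\cdot\|$ is a fixed $p$-norm, $\|\cdot\|_*$ is its dual, and $B(x,r)$ is a closed ball. Logarithms are natural, $t_+=\max\{t,0\}$ and $0^0=1$. Constants in $O(\cdot)$ in the formal statements are absolute unless stated otherwise, and $\widetilde O(\cdot)$ hides logarithmic factors.

\section{Optimization approaches in the nonsmooth case}

\subsection{LDFP for problem \eqref{SP}}
The state is a pair $(x,y)$ and two counters $k_1,k_2$, which start at zero. In each round, set $z=z(y)$ and $v=v(x)$, and draw $u$ uniformly from $(0,1)$. Then, independently of $u$, make exactly one of two moves:
\begin{equation}\label{LDFP}
\begin{cases}
\text{with probability }1-\Phi(z,v):& k_1\leftarrow k_1+1,\quad x\leftarrow z+u^{1/(n_1+k_1)}\,(x-z);\\[2pt]
\text{with probability }\Phi(z,v):& k_2\leftarrow k_2+1,\quad y\leftarrow v+u^{1/(n_2+k_2)}\,(y-v).
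\end{cases}
\end{equation}
The exponent uses the counter after its increase. We call these the primal and the dual move, and write $(x_k,y_k)$ for the pair after $k$ rounds. Each update is a convex combination, so the iterates are feasible. Only one variable changes, so only one best response has to be recomputed.

\subsection{Interpretation of the LDFP}\label{sec:interp}
\begin{itemize}
\item \textbf{Game theory.} Regard $\Phi(z,v)$ as the probability that the maximizing player wins when $z$ meets $v$. The point $x$ is that player's belief about the opponent, and $y$ is the opponent's belief. Both play best responses. The loser moves its belief toward the action that beat it, and the winner changes nothing. The only payoff feedback needed is who won.

\item \textbf{Mirror dynamics.} In \eqref{APDMD} drop the affine constraint and take $\alpha=2$ and $\psi=0$. With $\bar g=-4u/t^2$ the system reads
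\[
\dot x=\tfrac2t(z-x),\qquad \dot{\bar g}=\tfrac2t(\nabla f(x)-\bar g),\qquad z\in\argmin_{x'\in\X}\bar g^Tx'.
\]
This is continuous-time fictitious play in the game \eqref{game}, with $\bar g$ the slope of $y$. Steps of length about $1/k$ correspond to $k\approx t^2$. Theorem~\ref{thm:main} thus recovers the rate $1/t^2$, up to the factor $N\log k$.

\item \textbf{Hamiltonian systems.} In bilinear games the continuous flow has a Hamiltonian structure (Ostrovski and van Strien, 2011). This suggests following volumes in phase space. While $y$ is frozen, a primal move is a homothety with center $z(y)$, so its Jacobian is known even though $z(\cdot)$ is discontinuous. Our proof bounds the density of the iterate. It makes no claim that a Lyapunov function decreases along each path.

\item \textbf{Sampling.} The step lengths have Beta laws, as in stick-breaking (Sethuraman, 1994) and in the random convex combinations of Diaconis and Freedman (1999). The density bound below has the shape $e^{-k\gap}$, which is also the target of simulated annealing (Kalai and Vempala, 2006). We need only an upper bound on the density, so no mixing time enters.
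\end{itemize}

\subsection{Convergence rate of LDFP}
The next lemma describes one move. The probability of moving is bounded by a derivative along the line of motion. Averaging over the step length then integrates this derivative.

\begin{lemma}\label{lem:step}
Let $K\subset\R^d$ be a convex body, let $z\in K$, and let $j\ge0$ be an integer. Let $U,\theta:K\to[0,1]$ be Borel functions such that
\begin{equation}\label{hyp}
U(x^+)\ge sU(x)+(1-s)\theta(x^+)\quad\text{whenever }x\in K,\ s\in[0,1],\ x^+=z+s(x-z).
\end{equation}
Give $x$ the measure $U(x)^j\theta(x)\,dx$ on $K$, and give $s$ the independent density $(d+j+1)s^{d+j}$ on $(0,1)$. Then the image measure of $x^+$ has Lebesgue density at most
\[
\frac{d+j+1}{j+1}\,U^{j+1}.
\]
\end{lemma}
\begin{proof}
Fix a target point $x\in K$. Its preimage for a given $s$ is $x^s=z+(x-z)/s$. By convexity, $I=\{s\in(0,1]:x^s\in K\}$ is an interval containing $1$. The homothety has Jacobian $s^d$. By Tonelli's theorem, the image density at $x$ is
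\begin{equation}\label{image}
(d+j+1)\int_I s^{j}\,U(x^s)^j\,\theta(x^s)\,ds=(d+j+1)\int_I\varphi(s)^j\,\theta(x^s)\,ds,
\end{equation}
where $\varphi(s)=sU(x^s)\ge0$.

For $s'<s$ in $I$ we have $x^s=z+(s'/s)(x^{s'}-z)$. Apply \eqref{hyp} with ratio $s'/s$ and multiply by $s$:
\[
\varphi(s)-\varphi(s')\ge(s-s')\,\theta(x^s)\ge0 .
\]
So $\varphi$ is nondecreasing, and $\varphi'(s)\ge\theta(x^s)$ for almost every $s\in I$. The integral of the derivative of a nondecreasing function is at most its increment. Hence
\[
\int_I\varphi(s)^j\theta(x^s)\,ds\le\int_I\varphi^j\varphi'\,ds\le\frac{\varphi(1)^{j+1}}{j+1}=\frac{U(x)^{j+1}}{j+1}.
\]
Inserting this in \eqref{image} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{A1} holds. Let $(x_k,y_k)$ be generated by LDFP \eqref{LDFP}, and put $\Gamma_k=\log\kappa+N\log(e+ek/N)$. Then for every $k\ge1$:

(I): The law of $(x_k,y_k)$ has a density relative to $\mu$ that is at most
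\begin{equation}\label{density}
\kappa\binom{N+k}{N}\big(1-\gap(x,y)\big)^k .
\end{equation}

(II): For all $t\ge0$,
\[
\Ex\gap(x_k,y_k)\le\frac{\Gamma_k}{k},\qquad
\Prob\Big(\gap(x_k,y_k)\ge\frac{\Gamma_k+t}{k}\Big)\le e^{-t}.
\]
Almost surely, $\limsup_k k\gap(x_k,y_k)/\log k\le N+2$.

(III): If $\Phi$ is bi-affine, then (II) holds however ties among best responses are broken, even adversarially.
\end{theorem}
\begin{proof}
\textit{(I)}: We first check \eqref{hyp} for both moves. Fix $y$ and put $z=z(y)$. Let $x^+=sx+(1-s)z$ and $v^+=v(x^+)$. Convexity in $x$ gives
\[
P(x^+)=\Phi(x^+,v^+)\le s\Phi(x,v^+)+(1-s)\Phi(z,v^+)\le sP(x)+(1-s)\Phi(z,v^+).
\]
So \eqref{hyp} holds on $\X$ with $U=1-P$ and $\theta(x)=1-\Phi(z,v(x))$. This $\theta$ is the probability of a primal move.

Next fix $x$ and put $v=v(x)$. Let $y^+=sy+(1-s)v$ and $z^+=z(y^+)$. Concavity in $y$ gives
\[
D(y^+)=\Phi(z^+,y^+)\ge sD(y)+(1-s)\Phi(z^+,v).
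\]
So \eqref{hyp} holds on $\Y$, with center $v$, for $U=D$ and $\theta(y)=\Phi(z(y),v)$. This $\theta$ is the probability of a dual move.

Now fix a sequence of $k$ move types, of which $k_1$ are primal and $k_2$ are dual. Restrict the law of $(x_k,y_k)$ to the event that this sequence occurs. We claim that the restricted measure has density at most
\begin{equation}\label{word}
\kappa\binom{n_1+k_1}{k_1}\binom{n_2+k_2}{k_2}\big(1-P(x)\big)^{k_1}D(y)^{k_2}.
\end{equation}
For $k=0$ this is the assumption on the starting point. Suppose it holds for a given sequence, and append a primal move. The contraction factor $u^{1/(n_1+k_1+1)}$ has density $(n_1+k_1+1)s^{n_1+k_1}$. Apply Lemma~\ref{lem:step} for each fixed $y$, with $d=n_1$ and $j=k_1$. The bound \eqref{word} is multiplied by
\[
\frac{n_1+k_1+1}{k_1+1}\big(1-P(x)\big),
\]
which gives \eqref{word} with $k_1+1$ in place of $k_1$. For a dual move, apply the lemma for each fixed $x$, with $d=n_2$ and $j=k_2$. The claim follows by induction.

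By Vandermonde's identity, the product of the two binomial coefficients in \eqref{word} is at most $\binom{N+k}{k}$. The sum of $(1-P)^{k_1}D^{k_2}$ over all $2^k$ sequences is $(1-P+D)^k$. This proves \eqref{density}.

\textit{(II)}: We have $(1-G)e^{G}\le1$ for $G\in[0,1]$. So \eqref{density} gives
\[
\Ex\,e^{k\gap(x_k,y_k)}\le\kappa\binom{N+k}{N}\le e^{\Gamma_k}.
\]
The two bounds follow from Jensen's and Markov's inequalities. For the last claim, take $t=2\log k$ and use the Borel--Cantelli lemma.

\textit{(III)}: Compare the given run with a reference run that uses fixed Borel oracles, the same start and the same random numbers. By (I), almost surely each reference iterate is an interior point at which $P$ and $D$ are differentiable. For every best response $z$ to such a point $y_k$, the affine function $\Phi(z,\cdot)$ lies above $D$ and touches it at $y_k$. It is therefore the tangent of $D$, whichever $z$ is chosen. In the same way, $\Phi(\cdot,v)$ is the same for all best responses $v$ to $x_k$.

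Suppose the two runs have the same functions $\Phi(x_k,\cdot)$ and $\Phi(\cdot,y_k)$. Then they have the same sets of best responses, and so the same $\Phi(z,\cdot)$, $\Phi(\cdot,v)$ and $\Phi(z,v)$. They make the same type of move, and the functions agree again at time $k+1$. By induction the two runs have the same gaps.
\end{proof}

\subsection{Examples of the LDFP}
\textbf{Case 1: matrix games.} Take a $p\times q$ matrix with entries in $[0,1]$, and start from uniformly random mixed strategies. Then $N=p+q-2$ and $\kappa=1$, so
\[
\Ex\gap(x_k,y_k)\le\frac Nk\log\Big(e+\frac{ek}N\Big).
\]
After the two initial payoff vectors are computed, each round reads one entry and one row or column. The theorem also covers two-player zero-sum games in sequence form. There one play of a win-or-lose game supplies the coin in \eqref{LDFP}.

\textbf{Case 2: Euclidean balls.} Let $\X=\Y$ be the Euclidean unit ball in $\R^n$, and let $\Phi=(1+x^Ty)/2$ and $\kappa=1$. Then $N=2n$ and $\gap=(\|x\|_2+\|y\|_2)/2$, so $\mu(\gap\le\varepsilon)\le(2\varepsilon)^N$. By \eqref{density},
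\[
\Prob\Big(\gap(x_k,y_k)\le\frac{N}{4e(N+k)}\Big)\le2^{-N}.
\]
Thus Theorem~\ref{thm:main} gives the true worst-case rate of LDFP, up to the logarithm.

\subsection{LDFP for problem \eqref{P1}}

\begin{corollary}\label{cor:ns}
Suppose Assumption~\ref{A2} holds for $F=f+2\Lambda\|A\cdot-b\|$. Apply LDFP to the game \eqref{game}. After the first round, each round uses one oracle call and $O(n)$ further operations, and
\[
\Ex\err(x_k)\le\Ex\big[F(x_k)-\min_\X y_k\big]\le\frac{8(n+1)V}{k}\log\Big(\frac{2eR}{r}\Big(1+\frac kn\Big)\Big).
\]
\end{corollary}
\begin{proof}
We have $\min_\X F\le f^*$. Combine Lemma~\ref{lem:pen}(I), Lemma~\ref{lem:game} and Theorem~\ref{thm:main}(II).
\end{proof}

The quantity $F(x_k)-\min_\X y_k$ is known in every round, so it serves as a stopping certificate.

The factor $n$ cannot be reduced by any method. Let $\X=[-1,1]^n$, and let $F$ be $1$-Lipschitz in the maximum norm. Then $V=2$ and $r=R=1$, so LDFP reaches any fixed expected accuracy in $O(n)$ calls. For a small fixed accuracy, every first-order method needs $\Omega(n)$ calls on this class (Nemirovski and Yudin, 1983; Braun et al., 2017, for randomized methods).

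\subsection{LDFP for DEMO}
In distributed extended monotropic optimization (DEMO), $M$ agents solve
\begin{equation}\label{DEMO}
\min\ f(x)=\sum_{i=1}^Mf_i(x_i),\quad\text{s.t. } Ax=\sum_{i=1}^MA_ix_i=b\in\R^m,\quad x_i\in\X_i .
\end{equation}
Each $\X_i$ is compact and convex, and each $f_i$ is continuous and convex. In one round a coordinator announces a price $\lambda$. Agent $i$ computes a minimizer $z_i$ of $f_i(x_i)+\lambda^TA_ix_i$ over $\X_i$, by a Borel rule. The coordinator receives the sums $f(z)$ and $Az$. Let $W$ bound both $|f|$ and $2\Lambda\|Ax-b\|$ on $\X=\prod_i\X_i$.

\begin{theorem}
For $0<\varepsilon\le W$, LDFP finds $x\in\X$ with $\Ex\err(x)\le\varepsilon$ in
\[
O\Big(\frac{mW}{\varepsilon}\log\frac{2W}{\varepsilon}\Big)
\]
rounds. The coordinator stores $O(m)$ numbers, and agent $i$ stores only $x_i$ and $z_i$.
\end{theorem}
\begin{proof}
Put $\delta=\varepsilon/4$ and define two subsets of $\R\times\R^m$:
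\[
Q=\{(c,a):|c|\le1,\ 2\Lambda\|a\|\le1\},\qquad K=\operatorname{conv}\{(f(x),Ax-b):x\in\X\}.
\]
Then $K+\delta Q$ is a convex body contained in $2WQ$. Let the minimizing player choose $(c,a)\in K+\delta Q$, and let the maximizing player choose $\lambda$ with $\|\lambda\|_*\le2\Lambda$. The payoff is
\[
\Phi=\frac12+\frac{c+\lambda^Ta}{8W}\in[0,1].
\]
A best response to $\lambda$ is $(f(z),Az-b)$ plus a minimizer of the payoff over $\delta Q$. A best response to $(c,a)$ is $2\Lambda$ times a subgradient of the norm at $a$.

Fix $x^\circ\in\X$. Start uniformly in $(f(x^\circ),Ax^\circ-b)+\delta Q$, with an independent uniform $\lambda_0$. Assumption~\ref{A1} holds with $N=2m+1$ and $\kappa=(2W/\delta)^{m+1}$.

The agents start at $x^\circ$. At each primal move they replace $x_i$ by $z_i+s(x_i-z_i)$, using the coordinator's factor $s$. By induction and convexity of $f$,
\[
(c,a)\in(c',Ax-b)+\delta Q\quad\text{for some }c'\ge f(x).
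\]
So the maximum of $c+\lambda^Ta$ over $\lambda$ is at least $f(x)+2\Lambda\|Ax-b\|-2\delta$. For any $\lambda$, its minimum over $K+\delta Q$ is at most $f^*$, because $(f^*,0)\in K$. Lemma~\ref{lem:pen}(I) now gives $\err(x)\le8W\gap+\varepsilon/2$. By Theorem~\ref{thm:main}(II), $8W\,\Ex\gap\le\varepsilon/2$ after the stated number of rounds.
\end{proof}

\section{Optimization approaches in the smooth case}
In this section Assumption~\ref{A2} holds and $F$ is differentiable. We also assume that, for some $C\ge0$ and $\nu\in(0,1]$,
\begin{equation}\label{curv}
F(x+\gamma(z-x))\le F(x)+\gamma\nabla F(x)^T(z-x)+C\gamma^{1+\nu}\qquad(x,z\in\X,\ 0\le\gamma\le1).
\end{equation}
This is the usual curvature condition. It holds with $\nu=1$ if $\nabla F$ is Lipschitz on $\X$. We work in the game \eqref{game}, so $n_1=n$ and $n_2=n+1$. The function $P$ satisfies \eqref{curv} with constant $\widetilde C=C/(4V)$.

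\subsection{OCG for smooth convex objective functions}
LDFP pays one oracle call for each short step. To exploit smoothness, we let one player keep moving for many steps and find the end of the move by bisection.

Attach weights $\tau,\sigma>0$ to $x$ and $y$. A state is a point
\[
\omega=(\tau x,\tau,\sigma y,\sigma)\in\R^{N+2},\qquad x\in\X,\ y\in\Y,
\]
and $\Omega$ is the cone of all states. Given a level $\ell\in[0,1]$, define
\begin{equation}\label{energy}
E(\omega)=\tau\big(P(x)-\ell\big)+\sigma\big(\ell-D(y)\big),\qquad w(\omega)=\Phi(z(y),v(x))-\ell\in[-1,1].
\end{equation}
Since $\Phi$ is bi-affine, the energy $E$ is a maximum of linear functions of $\omega$, and hence convex. Given $h>0$, define the primal and dual steps by
\[
S_1\omega=\omega+h\,(z(y),1,0,0),\qquad S_2\omega=\omega+h\,(0,0,v(x),1).
\]

\textbf{A run with level $\ell$ and tolerance $\delta\in(0,1]$.} Set
\begin{equation}\label{param}
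H=4+\log\kappa+(N+2)\log\frac{4(N+2)}{\delta},\qquad h=\frac\delta2,\qquad J=\Big\lceil\frac{8H}{\delta^2}\Big\rceil,\qquad T=Jh .
\end{equation}
Draw $(x_0,y_0)$ as in Section~\ref{sec:game}. Independently draw $\tau_0,\sigma_0\in(0,1)$ with densities $(n_1+1)\tau^{n_1}$ and $(n_2+1)\sigma^{n_2}$. Start in mode $i=2$ and make $J$ steps of the chain
\begin{equation}\label{OCG}
\begin{cases}
\omega_{j+1}=S_i\,\omega_j,\\
\text{keep the mode with probability }\min\{1,e^{E(\omega_j)-E(\omega_{j+1})}\},\text{ and otherwise set }i\leftarrow3-i .
\end{cases}
\end{equation}
The run \emph{succeeds} if its final state has $P(x)\le\ell+\delta$ or $D(y)\ge\ell-\delta$.

\textbf{The outer loop.} Start from any pair $(\bar x,\bar y)\in\X\times\Y$ and $G=1$. While $4VG>\varepsilon$, perform the following stage.
\begin{enumerate}
\item Set $\ell=(P(\bar x)+D(\bar y))/2$ and $\delta=G/4$.
\item Repeat independent runs until one succeeds.
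\item If $P(x)\le\ell+\delta$, replace $\bar x$ by $x$. Otherwise replace $\bar y$ by $y$. Then replace $G$ by $3G/4$.
\end{enumerate}
Neither $C$ nor $\nu$ is used.

The switching rule in \eqref{OCG} is borrowed from event-chain and bouncy particle samplers (Peters and de With, 2012; Bouchard-C\^ot\'e et al., 2018). The outer loop follows level methods (Lemar\'echal et al., 1995). Linear minimization of averaged linearizations appears in Lan (2013) and Nesterov (2018). Random times have been used to accelerate unconstrained smooth minimization by Berthier et al.\ (2021) and by Fu and Wibisono (2025).

\subsection{Implementation of the OCG}
A \emph{phase} is a maximal block of steps made in one mode.

\begin{lemma}\label{lem:phase}
A phase can be simulated exactly with $O(\log J)$ oracle calls, $O(n)$ operations per call, and $O(n)$ storage.
\end{lemma}
\begin{proof}
The direction of motion is constant during a phase. So if the phase starts at $\omega$ in mode $i$, the sequence $E_j=E(S_i^j\omega)$ is convex. The probability that the first $j$ steps cause no switch is
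\[
\exp\Big(-\sum_{l=1}^j(E_l-E_{l-1})_+\Big)=\exp\Big(-E_j+\min_{0\le l\le j}E_l\Big).
\]
Hence we may draw an exponential variable $\xi$ of mean one and end the phase at the first $j$ with
\begin{equation}\label{over}
E_j-\min_{0\le l\le j}E_l>\xi ,
\end{equation}
or at the end of the run if that comes first. One bisection on the sign of $E_j-E_{j-1}$ finds the minimum. A second bisection finds the index in \eqref{over}. Evaluating $E_j$ costs one value of $F$ in a primal phase, and one linear minimization in a dual phase.
\end{proof}

Thus each phase is a line search that overshoots its minimum by a random amount.

\subsection{The accelerated convergence of the OCG}
The first lemma shows that the overshoots do not accumulate. It does not use smoothness.

\begin{lemma}\label{lem:success}
A run succeeds with probability at least $1/2$.
\end{lemma}
\begin{proof}
We first show that, for $\omega'\in\Omega$,
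\begin{equation}\label{incr}
E(\omega)-E(\omega')\le
\begin{cases}
hw(\omega)&\text{if }\omega=S_1\omega',\\
-hw(\omega)&\text{if }\omega=S_2\omega'.
\end{cases}
\end{equation}
Let $z$ and $v$ be the best responses at $\omega$. In the first case $y$ is unchanged, so $\tau x=\tau'x'+hz$ and $\tau=\tau'+h$. Therefore
\[
\tau P(x)=\tau\Phi(x,v)=\tau'\Phi(x',v)+h\Phi(z,v)\le\tau'P(x')+h\Phi(z,v).
\]
In the second case $x$ is unchanged, and in the same way
\[
\sigma D(y)=\sigma'\Phi(z,y')+h\Phi(z,v)\ge\sigma'D(y')+h\Phi(z,v).
\]
These two inequalities give \eqref{incr}.

Normalize Lebesgue measure on $\Omega$ so that $\{\tau\le1,\sigma\le1\}$ has mass one. Each $S_i$ translates one block of coordinates by a Borel function of the other block. It is therefore injective and, by Fubini's theorem, preserves this measure. Let $\rho_j(\omega,i)$ be the density of the state and mode after $j$ steps, and put $\pi=e^{-E}$. We claim that
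\begin{equation}\label{gibbs}
\rho_j(\omega,i)\le M_j\,\pi(\omega),\qquad M_j=\kappa\,e^{2+jh^2}.
\end{equation}

The laws of $\tau_0$ and $\sigma_0$ are those of a uniform point of $\{\tau\le1,\sigma\le1\}$, so $\rho_0\le\kappa$. Also $E\le2$ on that set. This gives \eqref{gibbs} for $j=0$.

The pair $(\omega,i)$ can be reached in two ways. Either the chain comes from $(S_i^{-1}\omega,i)$ and keeps its mode, or it comes from $(S_{3-i}^{-1}\omega,3-i)$ and switches. A term is absent if the preimage is not in $\Omega$. By \eqref{OCG} and the induction hypothesis,
\[
\rho_{j+1}(\omega,i)\le M_j\Big[\min\{\pi(S_i^{-1}\omega),\pi(\omega)\}+\big(\pi(S_{3-i}^{-1}\omega)-\pi(\omega)\big)_+\Big].
\]
Put $t=hw(\omega)$ if $i=1$, and $t=-hw(\omega)$ if $i=2$. By \eqref{incr}, the bracket is at most
\[
\pi(\omega)\big[\min\{e^t,1\}+(e^{-t}-1)_+\big].
\]
The last factor equals $1$ for $t\ge0$. For $t<0$ it equals $2\cosh t-1\le\cosh^2t\le e^{t^2}\le e^{h^2}$. This proves \eqref{gibbs}.

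After $J$ steps both weights are at most $1+T$, and that region has measure $(1+T)^{N+2}$. There are two modes, and $Jh^2=\delta T/2$. Hence
\[
\Prob\big(E(\omega_J)>\delta T\big)\le2\kappa e^2(1+T)^{N+2}e^{-\delta T/2}.
\]
Use $\log(1+T)\le\log a+(1+T)/a$ with $a=4(N+2)/\delta$, and note that $\delta T/4\ge H$. The logarithm of the right side is then at most
\[
\log2+2+(H-4)+\tfrac\delta4-\tfrac{\delta T}4\le\log2-\tfrac74<-\log2 .
\]
So with probability at least $1/2$ we have $E(\omega_J)\le\delta T\le\delta(\tau+\sigma)$. By \eqref{energy}, one of $P(x)-\ell$ and $\ell-D(y)$ is then at most $\delta$.
\end{proof}

The second lemma uses smoothness to show that an overshoot forces a long move.

\begin{lemma}\label{lem:count}
The expected number of phases in a run is $O\big(1+(\widetilde C(1+T))^{1/(1+\nu)}\big)$.
\end{lemma}
\begin{proof}
Consider a primal phase that starts at $\omega$ and ends by the rule \eqref{over}. The run starts in the dual mode, so this phase follows a dual step that caused a switch. That step increased $E$, so $w(\omega)<0$ by \eqref{incr}.

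Put $z=z(y)$ and, for $s\ge0$,
\[
x_s=\frac{\tau x+sz}{\tau+s},\qquad \chi(s)=(\tau+s)\big(P(x_s)-\ell\big).
\]
Along the phase, $E$ equals $\chi$ plus a constant. Its derivative is
\[
\chi'(s)=P(x_s)+\nabla P(x_s)^T(z-x_s)-\ell,\qquad\text{so }\chi'(0)=w(\omega)<0 .
\]
Let $s$ now be the total weight added in the phase, and let $s_0$ minimize $\chi$ on $[0,s]$. By \eqref{over}, $\chi(s)-\chi(s_0)>\xi$. Thus $0<s_0<s$ and $\chi'(s_0)=0$.

We have $x_s=x_{s_0}+\gamma(z-x_{s_0})$ with $\gamma=(s-s_0)/(\tau+s)$. Multiplying \eqref{curv} for $P$ by $\tau+s$ gives
\[
\xi<\chi(s)-\chi(s_0)\le(s-s_0)\chi'(s_0)+\widetilde C(\tau+s)\gamma^{1+\nu}\le\widetilde C\,\frac{s^{1+\nu}}{(\tau+s)^\nu}.
\]
If $\widetilde C=0$ this is impossible, and the run has at most two phases. Otherwise put $\eta=1/(1+\nu)\ge1/2$. By concavity of $t\mapsto t^\eta$,
\[
(\tau+s)^\eta-\tau^\eta\ge\eta\,s(\tau+s)^{\eta-1}=\eta\Big(\frac{s^{1+\nu}}{(\tau+s)^\nu}\Big)^{\eta}\ge\frac12\Big(\frac{\xi}{\widetilde C}\Big)^\eta .
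\]
The weight $\tau$ never decreases and never exceeds $1+T$. So at most $K=\lfloor2(\widetilde C(1+T))^\eta\rfloor$ primal phases with $\xi\ge1$ end by \eqref{over}.

Draw the thresholds of the successive primal phases in advance. They are independent, and each is at least $1$ with probability $1/e$. The number of primal phases begun is at most the index of the $(K+1)$-th such threshold, and this index has mean $e(K+1)$. Primal and dual phases alternate, so the lemma follows.
\end{proof}

\begin{theorem}\label{thm:smooth}
Suppose Assumption~\ref{A2} and condition \eqref{curv} hold. Let $0<\varepsilon\le V$ and $\mathcal L=\log(4nRV/(r\varepsilon))$. Then:

(I): OCG stops almost surely. It returns a point $\bar x\in\X$ and an affine minorant $\bar y$ of $F$ on $\X$ with
\[
F(\bar x)-\min_\X F\le F(\bar x)-\min_\X\bar y\le\varepsilon .
\]

(II): It uses $O(n)$ storage and $O(n)$ operations per oracle call. The expected total number of linear minimizations and evaluations of $F$ and $\nabla F$ is
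\[
O\bigg(\mathcal L\Big(\frac{nC\mathcal L}{\varepsilon}\Big)^{1/(1+\nu)}+\mathcal L^2\bigg).
\]
For $\nu=1$ this is $\widetilde O\big(1+\sqrt{nC/\varepsilon}\,\big)$.
\end{theorem}
\begin{proof}
\textit{(I)}: Initially $\gap(\bar x,\bar y)\le1=G$. If this inequality holds before a stage, the new gap is at most $G/2+\delta=3G/4$. So it holds after the stage as well. Each stage ends almost surely, by Lemma~\ref{lem:success}. At termination $4VG\le\varepsilon$, and \eqref{cert} gives the claim.

\textit{(II)}: There are $O(\mathcal L)$ stages. Their tolerances decrease geometrically and all exceed $\varepsilon/(16V)$. By \eqref{param} and Lemma~\ref{lem:game}, in every stage
\[
H=O(n\mathcal L),\qquad\log J=O(\mathcal L),\qquad\widetilde C(1+T)=O\Big(\frac{nC\mathcal L}{V\delta}\Big).
\]
By Lemmas~\ref{lem:phase} and~\ref{lem:count}, one run makes
\[
O\Big(\mathcal L+\mathcal L\Big(\frac{nC\mathcal L}{V\delta}\Big)^{1/(1+\nu)}\Big)
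\]
calls in expectation. By Lemma~\ref{lem:success} and Wald's identity, a stage costs at most twice as much. Summing the geometric series over the stages proves the bound.
\end{proof}

\subsection{OCG for problem \eqref{P1} and for DCCP}

\begin{corollary}\label{cor:sm}
Suppose $f$ is differentiable and satisfies Assumption~\ref{A2} and \eqref{curv} with $\nu=1$. Use the Euclidean norm on $\R^m$, and let $D_A$ be a known bound on the diameter of $A\X$. For $0<\varepsilon\le V$, OCG finds $x\in\X$ with $\err(x)\le2\varepsilon$ using
\[
\widetilde O\Big(1+\sqrt{\frac{nC}{\varepsilon}}+\frac{\sqrt n\,\Lambda D_A}{\varepsilon}\Big)
\]
oracle calls and products with $A$ and $A^T$ in expectation.
\end{corollary}
\begin{proof}
Take $F=f+\Lambda^2\|A\cdot-b\|_2^2/\varepsilon$. It satisfies \eqref{curv} with constant $C+\Lambda^2D_A^2/\varepsilon$. Since $b\in A\X$, it satisfies Assumption~\ref{A2} with $V+2\Lambda^2D_A^2/\varepsilon$ in place of $V$. Also $\min_\X F\le f^*$. Apply Theorem~\ref{thm:smooth} and Lemma~\ref{lem:pen}(II).
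\end{proof}

In the distributed constrained consensus problem (DCCP), agents on a connected graph minimize $\sum_if_i(x_i)$ subject to $x_i\in\X_i$ and $x_i=x_j$ on every edge. This is problem \eqref{P1} with $\X=\prod_i\X_i$, $b=0$ and $A$ the edge difference operator, so Corollary~\ref{cor:sm} applies. Linear minimization is local, and the gradient of the penalty involves only neighbors. The agents share the random numbers and exchange their starting points at the beginning of a run. After that, neighbors exchange the points $z_i$ once per primal phase. The bisections need only network-wide sums of scalars.

\section{Conclusion}
In finite dimension, acceleration does not require a mirror map. Best responses alone give a rate of nearly $1/k$ in every convex-concave game. Linear minimization gives a rate of nearly $1/k^2$ for smooth objectives on every convex body.

The bounds carry a dimension factor, so they improve on the classical ones only when $k$ is large. Up to logarithms, this happens from $k\approx n$ in the smooth case, and from $k\approx n^2$ at the latest in Corollary~\ref{cor:ns}. Cutting-plane methods still need fewer oracle calls at high accuracy; the advantage here is linear storage and linear work per call. We have not treated inexact oracles or run numerical experiments. We do not know whether the logarithm in Theorem~\ref{thm:main} can be removed, or whether LDFP keeps its rate with deterministic step lengths.

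\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

J. Abernethy, K. Lai and A. Wibisono. Fast convergence of fictitious play for diagonal payoff matrices. \emph{SODA}, 2021.

J. Abernethy and J.-K. Wang. On Frank--Wolfe and equilibrium computation. \emph{NeurIPS}, 2017.

R. Berthier, F. Bach, N. Flammarion, P. Gaillard and A. Taylor. A continuized view on Nesterov acceleration. arXiv:2102.06035, 2021.

M. Blanchard, J. Zhang and P. Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096, 2023.

A. Bouchard-C\^ot\'e, S. Vollmer and A. Doucet. The bouncy particle sampler. \emph{J. Amer. Statist. Assoc.}, 113, 2018.

G. Braun, C. Guzm\'an and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Trans. Inform. Theory}, 63, 2017.

G. W. Brown. Iterative solution of games by fictitious play. In \emph{Activity Analysis of Production and Allocation}, Wiley, 1951.

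M. Canon and C. Cullum. A tight upper bound on the rate of convergence of the Frank--Wolfe algorithm. \emph{SIAM J. Control}, 6, 1968.

C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. \emph{FOCS}, 2014.

P. Diaconis and D. Freedman. Iterated random functions. \emph{SIAM Review}, 41, 1999.

M. Frank and P. Wolfe. An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.}, 3, 1956.

Q. Fu and A. Wibisono. Hamiltonian descent algorithms for optimization: accelerated rates via randomized integration time. arXiv:2505.12553, 2025.

D. Garber and E. Hazan. Faster rates for the Frank--Wolfe method over strongly-convex sets. \emph{ICML}, 2015.

C. Harris. On the rate of convergence of continuous-time fictitious play. \emph{Games Econom. Behav.}, 22, 1998.

J. Hofbauer and S. Sorin. Best response dynamics for continuous zero-sum games. \emph{Discrete Contin. Dyn. Syst. B}, 6, 2006.

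M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.

H. Jiang, Y. T. Lee, Z. Song and S. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. \emph{STOC}, 2020.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.}, 71, 2005.

A. Kalai and S. Vempala. Simulated annealing for convex optimization. \emph{Math. Oper. Res.}, 31, 2006.

W. Krichene, A. Bayen and P. Bartlett. Accelerated mirror descent in continuous and discrete time. \emph{NeurIPS}, 2015.

S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank--Wolfe optimization variants. \emph{NeurIPS}, 2015.

G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.

C. Lemar\'echal, A. Nemirovskii and Y. Nesterov. New variants of bundle methods. \emph{Math. Program.}, 69, 1995.

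\emph{Logarithmic oracle complexity for convex minimization with linear oracles}. Preprint, arXiv:2612.41315.

A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15, 2004.

A. Nemirovski, S. Onn and U. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 35, 2010.

A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

Y. Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. \emph{Math. Program.}, 171, 2018.

G. Ostrovski and S. van Strien. Piecewise linear Hamiltonian flows associated to zero-sum games. \emph{Regul. Chaotic Dyn.}, 16, 2011.

E. Peters and G. de With. Rejection-free Monte Carlo sampling for general potentials. \emph{Phys. Rev. E}, 85, 2012.

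S. Pokutta. Frank--Wolfe beyond $1/t$ convergence. arXiv:2604.28006, 2026.

J. Robinson. An iterative method of solving a game. \emph{Ann. of Math.}, 54, 1951.

J. Sethuraman. A constructive definition of Dirichlet priors. \emph{Statist. Sinica}, 4, 1994.

H. N. Shapiro. Note on a computation method in the theory of games. \emph{Comm. Pure Appl. Math.}, 11, 1958.

W. Su, S. Boyd and E. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method. \emph{J. Mach. Learn. Res.}, 17, 2016.

A. Suggala and P. Netrapalli. Follow the perturbed leader: optimism and fast parallel algorithms for smooth minimax games. \emph{NeurIPS}, 2020.

K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank--Wolfe method. \emph{NeurIPS}, 2020.

Y. Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv preprint, 2025.

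B. Woodworth and N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. \emph{COLT}, 2019.

A. Yurtsever, O. Fercoq, F. Locatello and V. Cevher. A conditional gradient framework for composite convex minimization with applications to semidefinite programming. \emph{ICML}, 2018.

Y. Zhao, X. Liao, X. He and C. Li. Accelerated primal-dual mirror dynamics for centralized and distributed constrained convex optimization problems. arXiv:2205.15983, 2022.

\endgroup
\end{document}
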